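\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,float,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Si}{\Sigma}
\newcommand{\vp}{\varphi}
\newcommand{\ka}{\kappa}
\newcommand{\ep}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\vn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\tr}{tr}

\title{Resummed Para-Gaussian Laws for Deep Neural Networks\\ with Almost as Many Inputs as Neurons}
\author{Claude}
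\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a fixed set of inputs, a random neural network of width $n$ is well approximated by the para-Gaussian law of Nica and Ortmann. We find the joint law on $P$ inputs in the range $P\le n^{1-c}$, which reaches far beyond the point where the Gaussian and all of its Hermite corrections can fail. For networks of any fixed depth on non-degenerate inputs, the output is within total variation distance $n^{o(1)}\sqrt P\,(P/n)^k$ of an explicit polynomial of degree $2k-1$ in a Gaussian vector. Its log-density agrees, to the same accuracy, with an explicit polynomial of degree $2k$. For ReLU networks with one hidden layer we prove a converse: polynomial log-densities of degree $2k$ describe the network when $P\ll n^{2k/(2k+1)}$, and all of them fail when $P\gg n^{2k/(2k+1)}$. This gives an infinite sequence of phase transitions. In particular, the quartic effective theory holds up to $n^{4/5}$ inputs and no further.
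\end{abstract}

\section{Introduction}

\begin{table}[H]
\centering
\begin{tabular}{lll}
\toprule
Approximating density & Accurate when & Fails when\\
\midrule
Gaussian $\times$ polynomial of any fixed degree & $P\ll n^{2/3}$ & $P\gg n^{2/3}$\\
$\exp(\text{quartic})$ & $P\ll n^{4/5}$ & $P\gg n^{4/5}$\\
$\exp(\text{sextic})$ & $P\ll n^{6/7}$ & $P\gg n^{6/7}$\\
$\exp(\text{polynomial of degree }2k)$ & $P\ll n^{2k/(2k+1)}$ & $P\gg n^{2k/(2k+1)}$\\
\bottomrule
\end{tabular}
\caption{\footnotesize The best approximation of each type, in total variation, to a ReLU network with one hidden layer of width $n$ on $P\le n^{1-c}$ evenly spread inputs (Corollary \ref{cor:phase}). By Theorem \ref{thm:deep}, the exponents in the middle column are achieved at every depth and for general non-degenerate inputs.}
\label{tab}
\end{table}

\subsection{Adding a correction and exponentiating it}

How wide must a network be for perturbation theory around its Gaussian limit to apply? For a fixed set of inputs the question is settled. Nica and Ortmann \cite{NO26} show that multiplying the Gaussian density by a fourth order Hermite correction gives an error of order $n^{-2}$, and Celli \cite{Celli} treats all orders. In learning problems, however, the number $P$ of inputs is large too. The joint density on all of them is the Bayesian evidence of the network, and the effective theory of \cite{Yaida,RYH} models it as the exponential of a polynomial, called the \emph{action}.

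When $P$ is fixed, it makes no difference whether a small correction is added or exponentiated. When $P$ is large, it does. Take $P$ independent variables, each with density $1+\ep q$ relative to the Gaussian. The joint density ratio $\prod_a(1+\ep q(y_a))$ is close to $1+\ep\sum_aq(y_a)$ only while $P\ep^2\ll1$. It is close to a multiple of $\exp(\ep\sum_aq(y_a))$ as long as $P\ep^4\ll1$. The outputs of a network on different inputs are far from independent, but we will see that they follow this picture, with $\ep=P/n$. The approximations that we use are the following.

\begin{defn}\label{def:resum}
Let $Y$ be a symmetric random vector in $\R^P$ with identity covariance and cumulant tensors $\ka_4,\ka_6,\dots$. Let $G$ be a standard Gaussian vector, with density $\gamma$. Put $\cK_j=\frac1{(2j)!}\ka_{2j}\cdot\nabla^{2j}$, where the dot is the inner product of tensors. The Edgeworth series, in a formal variable $h$, is
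\begin{equation}\label{eq:edgeworth}
\exp\Big(\sum_{j\ge2}h^{j-1}\cK_j\Big)\gamma=\gamma\,\Big(1+\sum_{i\ge1}h^iQ_i\Big).
\end{equation}
Define polynomials $\cA_i$ and $W_i$ by the identities of formal series
\[
\sum_{i\ge1}h^i\cA_i=-\log\Big(1+\sum_{i\ge1}h^iQ_i\Big),\qquad
\E f\Big(G+\sum_{i\ge1}h^i\nabla W_i(G)\Big)=\E\Big[f(G)\Big(1+\sum_{i\ge1}h^iQ_i(G)\Big)\Big],
\]
the second one for all polynomials $f$. The {\bf\emph{action}} and the {\bf\emph{para-Gaussian map}} of order $k$ are
\[
\cA^{(k)}(y)=\tfrac12|y|^2+\sum_{i=1}^{k-1}\cA_i(y),\qquad F^{(k)}(y)=y+\sum_{i=1}^{k-1}\nabla W_i(y).
\]
\end{defn}

The second identity determines $\E[\nabla f\cdot\nabla W_i]$ recursively, so $\nabla W_i$ is unique. In Section \ref{sec:general-proof} we show that $W_i$ exists and that $W_i$ and $\cA_i$ have degree at most $2i+2$. Thus $\cA^{(k)}$ has degree at most $2k$ and $F^{(k)}$ has degree at most $2k-1$. Both depend only on $\ka_4,\dots,\ka_{2k}$.

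The para-Gaussian density of \cite{NO26} is $\gamma(1+Q_1)$. Its two resummed forms are
\[
\cA^{(2)}(y)=\tfrac12|y|^2-Q_1(y),\qquad F^{(2)}(G)=G+\tfrac14\nabla Q_1(G).
\]
They use the same data as the para-Gaussian law. The second is a random vector that can be sampled directly.

\subsection{Outline and Contributions}

\begin{itemize}
\item[\S\ref{sec:conventions}] fixes the notation.
\item[\S\ref{sec:deep}] states Theorem \ref{thm:deep}, which describes deep networks on up to $n^{1-c}$ inputs.
\item[\S\ref{sec:sharp}] states Theorem \ref{thm:sharp}, which locates the phase transitions of Table \ref{tab}.
\item[\S\ref{sec:related}] compares these results with earlier work.
\item[\S\ref{sec:more}] states Theorem \ref{thm:general} on Gaussian mixtures in high dimension, which underlies both results, and checks our assumptions for ReLU and $\tanh$.
\item[\S\ref{sec:general-proof}--\ref{sec:sharp-proof}] contain the proofs of the three theorems.
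\end{itemize}

\subsection{Total variation and asymptotic notation}\label{sec:conventions}

All limits are as $n\to\infty$. The inputs, their number $P$ and their dimension may depend on $n$. The distance $d_{TV}$ is half the total mass of the difference of two measures. For a tensor $T$, $|T|$ is its Euclidean norm, and $\|T\|_p=(\E|T|^p)^{1/p}$ if $T$ is random. Symmetric matrices are compared in the positive semi-definite order, and $K^{\circ j}$ is an entrywise power.

Constants in $O(\cdot)$ and $\lesssim$ may depend on the depth, the activation and the orders of expansions, but not on $n$ or $P$. We write $a\prec b$ if $a\le n^{o(1)}b$, and $X=O_{\mathbb P}(b)$ if $X/b$ is tight. A quantity is \emph{negligible} if it is $O(n^{-D})$ for every $D$. An event holds \emph{with overwhelming probability} if its complement has negligible probability.

\subsection{Deep networks on many inputs}\label{sec:deep}

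We use the network of \cite{NO26}. Let $x_\alpha$, $\alpha\in A$, be unit vectors, and let $P=|A|$. Let $\vp$ be a fixed Lipschitz function with $\E\vp(g)^2=1$ for $g\sim\mathcal N(0,1)$. With independent standard Gaussian weights, put
\[
z^0_{\alpha,i}=w_i\cdot x_\alpha,\qquad z^{m}_{\alpha,i}=\frac1{\sqrt n}\sum_{j=1}^nw^m_{ij}\,\vp(z^{m-1}_{\alpha,j}),\qquad
\Si^m(\alpha,\alpha')=\frac1n\sum_{j=1}^n\vp(z^{m-1}_{\alpha,j})\vp(z^{m-1}_{\alpha',j}).
\]
Given the earlier layers, the neurons of layer $m$ are independent $\mathcal N(0,\Si^m)$ vectors in $\R^A$. The infinite width kernels are
\[
K^0(\alpha,\alpha')=x_\alpha\cdot x_{\alpha'},\qquad K^m=\Phi(K^{m-1}),\qquad\text{where }\Phi(\Si)=\E_{z\sim\mathcal N(0,\Si)}\big[\vp(z)\vp(z)^T\big].
\]
Fix a depth $\ell\ge1$ and let $\bar\Si^\ell=\E\Si^\ell$. We study one output neuron on all the inputs, in the standardized form
\[
Y=(\bar\Si^\ell)^{-1/2}\big(z^\ell_{\alpha,1}\big)_{\alpha\in A}.
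\]
Let $p$ be the density of the absolutely continuous part of its law. We need a quantitative version of the usual non-degeneracy assumption.

\begin{assumption}\label{ass}
There is $\beta\ge1$ with $\beta=n^{o(1)}$ such that
\begin{enumerate}
\item[(a)] $K^m\ge\beta^{-1}I$ for $1\le m\le\ell$;
\item[(b)] if $\ell\ge2$, then $(K^0)^{\circ j}\le\beta K^\ell$ for all $j\ge0$. When $\vp$ is odd, this is required only for odd $j$.
\end{enumerate}
\end{assumption}

For ReLU and $\tanh$, the assumption holds for \emph{any} $P\le n$ inputs with $|x_\alpha\cdot x_{\alpha'}|$ bounded away from $1$ for $\alpha\neq\alpha'$ (Proposition \ref{prop:examples}). The inputs need not be random or nearly orthogonal.

\begin{thm}\label{thm:deep}
Fix $\ell,k\ge1$ and $c\in(0,1)$. Suppose that $P\le n^{1-c}$ and that Assumption \ref{ass} holds. Put
\[
\tau_k=\sqrt P\,\Big(\frac Pn\Big)^k.
\]
Then for every $\eta>0$:
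\begin{enumerate}
\item[(i)] $d_{TV}\big(Y,\,F^{(k)}(G)\big)=O(n^\eta\tau_k)$.
\item[(ii)] There are constants $a_n$ such that $-\log p(Y)=\cA^{(k)}(Y)+a_n+O_{\mathbb P}(n^\eta\tau_k)$.
\end{enumerate}
\end{thm}

Note that $\tau_k\to0$ exactly when $P\ll n^{2k/(2k+1)}$. Taking $k=2$, the covariance and the fourth cumulant, which are the two objects propagated by the recursions of \cite{NO26}, determine the law on $n^{4/5-\eta}$ inputs. Taking $k$ large, the law on $n^{1-c}$ inputs is determined up to any power of $1/n$.

\begin{rem}[Proof sketch]
Let $I+\Delta$ be the conditional covariance of $Y$. The proof in \cite{NO26} is a Taylor expansion in $\Delta$. Here $|\Delta|$ is typically of order $P/\sqrt n$, which is large, and so are the terms of the Edgeworth series.

We keep the interpolation $t\mapsto t\Delta$ of \cite{NO26}, but derive an evolution equation along it. As $t$ decreases to $0$, the cumulants lost by the mixture are handed over to an independent polynomial of a Gaussian vector. Only \emph{connected} contractions of cumulants enter the error. Each of these has fluctuations of order at most $\sqrt P$ times its power of $P/n$, however large the diagram (Lemma \ref{lem:size}).

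This estimate requires the cumulants to be averages of rank one tensors with bounded, spread out factors. For a deep network we obtain such a representation by extrapolating in the width from networks that are much \emph{narrower} than the given one (Section \ref{sec:extrapolate}).
\end{rem}

\subsection{An infinite sequence of phase transitions}\label{sec:sharp}

Fix $d\ge1$ and let $\rho=P^{-1/d}$. Inputs on the sphere $S^d\subset\R^{d+1}$ are \emph{evenly spread} if the $2P$ points $\pm x_\alpha$ are at mutual distances $\gtrsim\rho$, and every point of $S^d$ is within $O(\rho)$ of an input.

\begin{thm}\label{thm:sharp}
Let $\ell=1$ and $\vp(x)=\sqrt2\max\{x,0\}$. Let the inputs be evenly spread on $S^d$, with $P\to\infty$ and $P\le n^{1-c}$. Fix $k\ge1$.
\begin{enumerate}
\item[(i)] Both conclusions of Theorem \ref{thm:deep} hold with $\eta=0$.
\item[(ii)] If $\tau_k\to\infty$, then $|\log p(Y)+B_n(Y)|\to\infty$ in probability for every sequence of polynomials $B_n$ of degree at most $2k+1$.
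\end{enumerate}
\end{thm}

Say that a probability measure \emph{has an action of degree $q$} if its density is $1_\Omega e^{-B}$ for a measurable set $\Omega$ and a polynomial $B$ of degree at most $q$. We allow the set $\Omega$ because a truncated action need not be confining.

\begin{cor}\label{cor:phase}
In the setting of Theorem \ref{thm:sharp},
\[
\inf\big\{d_{TV}(Y,\nu):\ \nu\text{ has an action of degree }2k\big\}\longrightarrow
\begin{cases}0&\text{if }P/n^{2k/(2k+1)}\to0,\\ 1&\text{if }P/n^{2k/(2k+1)}\to\infty.\end{cases}
\]
Moreover, if $P/n^{2/3}\to\infty$, then $\liminf d_{TV}(Y,Q\gamma)\ge1$ for all polynomials $Q$ of bounded degree with $\int Q\gamma=1$. This includes the para-Gaussian law and every Edgeworth expansion of fixed order.
\end{cor}

\begin{rem}
In this example $K^1\gtrsim P^{-3/d}I$ (Lemma \ref{lem:sphere}). Assumption \ref{ass} therefore holds if we let $d\to\infty$ slowly enough, so the exponents $2k/(2k+1)$ given by Theorem \ref{thm:deep}(ii) cannot be improved in general. We prove the converse only for one hidden layer. The depth is fixed throughout, and we do not treat $P$ of order $n$.
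\end{rem}

\subsection{Related work}\label{sec:related}

\subsubsection{Gaussian and Edgeworth approximations of networks}

Hanin \cite{Hanin} established the $1/n$ expansion of the cumulants on a fixed set of inputs. The total variation rate $n^{-1}$ for the Gaussian approximation is due to \cite{FHMNP,CP}, and the higher order rates are due to \cite{Celli,NO26}. The multivariate bounds in these papers go through moments of the Euclidean norm of the covariance fluctuation. Even with the best constants, a bound by moments of $|\Delta|$ gives nothing beyond $P\approx\sqrt n$. Corollary \ref{cor:phase} shows that the approximations themselves can fail at $n^{2/3}$.

\subsubsection{Effective actions}

Polynomial actions for networks were derived at a physics level of rigor in \cite{Yaida,RYH}, and \cite{DHMSS} computes the action from the Edgeworth series by diagrams. Theorems \ref{thm:deep} and \ref{thm:sharp} justify the truncation of the action on a growing data set, and determine how many terms are needed. That $P/n$ governs the departure from the Gaussian limit is familiar from work on linear networks \cite{LS,HZ}.

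\subsubsection{Expansions in high dimension}

In fixed dimension, the constructions of Definition \ref{def:resum} are classical. The map is a multivariate Cornish--Fisher expansion \cite{CF,McC}, and Davie \cite{Davie} used such polynomial maps to build couplings.

Two earlier results in growing dimension are close in spirit to ours. Ch\'etelat and Wells \cite{CW} found an infinite sequence of regimes for Wishart matrices. Katsevich and Katsevich \cite{KK} extended Laplace asymptotics in high dimension by expanding the logarithm and using polynomial changes of variables. Both start from an explicit density, which a non-linear network does not have.

We also borrow three techniques. Lemma \ref{lem:diagram} follows the idea of Mingo and Speicher \cite{MS} of reading a graph sum as a product of operators. Lemma \ref{lem:stability} is a localized Malliavin integration by parts, as in \cite{BC}. Lemma \ref{lem:CE} is the cumulant expansion of random matrix theory \cite{KKP}.

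\section{More Results}\label{sec:more}

\subsection{Gaussian mixtures in high dimension}

We measure cumulants in the following norm.

\begin{defn}\label{def:vertex}
A {\bf\emph{vertex}} is a tensor on $\R^P$, with an even number $2j\ge2$ of legs, of the form
\[
V=\int v_1(w)\otimes\dots\otimes v_{2j}(w)\,\mu(dw),\qquad |v_a(w)|\le1,\qquad\int v_av_a^T\,d\mu\le I\quad(1\le a\le 2j),
\]
where $\mu$ is a finite positive measure. Let $\vn T$ be the infimum of $\sum_i|c_i|$ over all ways of writing $T$ as a finite combination $\sum_ic_iV_i$ of vertices.
\end{defn}

The identity matrix is a vertex. So is a tensor product of basis vectors, and hence $\vn T$ is at most the sum of the absolute values of the entries of $T$. If $U_1,\dots,U_{2j}$ are random vectors with $|U_a|^2\le M$ and $\E U_aU_a^T\le bI$, then
\begin{equation}\label{eq:moment-vertex}
\vn{\E[U_1\otimes\dots\otimes U_{2j}]}\le bM^{j-1}.
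\end{equation}
To see this, take $v_a=U_a/\sqrt M$ and $\mu=(M/b)\mathbb P$.

\begin{thm}\label{thm:general}
Let $P\le n$ and $1/n\le\ep\le n^{-c}$. Let $\Delta\ge-I$ be a centred random symmetric $P\times P$ matrix with all moments finite, and let $Y\sim\mathcal N(0,I+\Delta)$ given $\Delta$. Write $\cU$ for the set of symmetric matrices with operator norm less than $1/4$. Assume the following.
\begin{enumerate}
\item[(H1)] The cumulants of $Y$ satisfy $\vn{\ka_{2j}}\le C_j\ep^{j-1}$ for all $j\ge2$.
\item[(H2)] $\Delta\in\cU$ with overwhelming probability.
\item[(H3)] For every $D$ and all sufficiently large $J$,
\[
\E\Big[1_{\Delta\in\cU}\Big(\Delta\cdot\nabla g(\Delta)-\sum_{j=2}^J\frac{\ka_j(\Delta)\cdot\nabla^jg(\Delta)}{(j-1)!}\Big)\Big]=O(n^{-D}),
\]
uniformly over any family of smooth $g$ with $\sup_\cU|\nabla^jg|=O(1)$ for each $j\ge1$. Here $\ka_j(\Delta)$ is the $j$-th cumulant tensor of $\Delta$.
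\end{enumerate}
Then for every $k\ge1$ there are constants $a_n$ such that
\[
d_{TV}\big(Y,F^{(k)}(G)\big)=O(\sqrt P\ep^k),\qquad-\log p(Y)=\cA^{(k)}(Y)+a_n+O_{\mathbb P}(\sqrt P\ep^k).
\]
\end{thm}

The two kinds of cumulants in this statement are related by the law of total cumulance \cite[Theorem 2.1]{NO26}, which gives
\begin{equation}\label{eq:total}
\cK_j=\frac1{2^jj!}\,\ka_j(\Delta)\cdot\nabla^{2j}\qquad(j\ge2).
\end{equation}

\subsection{ReLU and $\tanh$ activation functions}

\begin{prop}\label{prop:examples}
Suppose that $P\le n$ and that $|x_\alpha\cdot x_{\alpha'}|\le r$ for $\alpha\ne\alpha'$, where $r<1$ is fixed. Then Assumption \ref{ass} holds at every depth for the normalized ReLU and the normalized $\tanh$.
\end{prop}

\begin{proof}
We have $K^m=\sum_ja_{m,j}(K^0)^{\circ j}$. Here the $a_{1,j}$ are the squared coefficients of $\vp$ in the orthonormal Hermite basis, and the series for $K^m$ is the $m$-fold composition of the series for $K^1$. In particular $a_{m+1,j}\ge a_{1,1}a_{m,j}$. For $j\ge C\log n$ we have $\frac12I\le(K^0)^{\circ j}\le2I$. So (a) holds if $a_{m,j}\ge e^{-o(j)}$ for all $j$ of one parity, and (b) holds if $a_{\ell,j}$ is positive and at least $e^{-o(j)}$ for all the $j$ in question.

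For ReLU, $a_{1,1}=\frac12$ and $a_{1,j}\gtrsim(1+j)^{-5/2}$ for even $j$. For odd $j$ we have $a_{2,j}\ge2a_{1,2}a_{1,1}a_{1,j-1}$.

For $\tanh$, use $\tanh x=\int_0^\infty\sin(tx)/\sinh(\pi t/2)\,dt$. For odd $j$, the $j$-th Hermite coefficient has modulus $(j!)^{-1/2}\int_0^\infty t^je^{-t^2/2}/\sinh(\pi t/2)\,dt$. The interval $[\sqrt j,\sqrt j+1]$ alone contributes at least $e^{-C\sqrt j}$.
\end{proof}

\section{Proof of the Expansion for Gaussian Mixtures, Theorem \ref{thm:general}}\label{sec:general-proof}

We use three dimension-free facts about Gaussian space \cite{NP}. Write $\delta u=G\cdot u-\operatorname{div}u$ for the adjoint of $\nabla$.
\begin{itemize}
\item $\|\delta u\|_2^2\le\|u\|_2^2+\|\nabla u\|_2^2$.
\item The operator $N=\delta\nabla$ multiplies Hermite polynomials of degree $q$ by $q$.
\item If $U$ is a tensor-valued polynomial of bounded degree, then $\|U\|_p+\|\nabla U\|_p\lesssim\|U\|_2$ for each $p<\infty$.
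\end{itemize}

\subsection{Connected diagrams}

A \emph{diagram} is a finite collection of tensors in which some pairs of legs are contracted. The other legs are \emph{open}. The diagram is \emph{connected} if the graph of its contractions is connected. Dividing the open legs into two non-empty groups turns the diagram into a matrix, which we call a \emph{flattening}.

\begin{lem}\label{lem:diagram}
Every flattening of a connected diagram of vertices has operator norm at most $1$. Consequently, such a diagram has Euclidean norm at most $\sqrt P$ if it has open legs, and absolute value at most $P$ if it has none.
\end{lem}

\begin{proof}
Consider first one vertex with no contractions. Let $T$ be a tensor on the legs $1,\dots,r$, viewed as a matrix with rows indexed by the first leg. Then
\[
\int\big(T\cdot(v_1\otimes\dots\otimes v_r)\big)^2d\mu\le\int|v_1^TT|^2d\mu\le|T|^2 .
\]
The same holds for the other group of legs, and Cauchy--Schwarz gives the claim.

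We proceed by induction on the number of vertices. Contracting two legs of one vertex produces a factor $v_a(w)\cdot v_b(w)$ of modulus at most $1$. This factor can be absorbed into another leg, so we may assume that there are no such contractions.

Suppose that deleting some vertex $V$ leaves a component that carries no open leg of the diagram. This component is attached to $V$ by a positive number of legs, and that number is even because all vertices have even degree. By induction, the value of the component on the corresponding vectors $v_a(w)$ has modulus at most $1$. Absorbing this factor into a remaining leg of $V$ gives a connected diagram with fewer vertices.

Otherwise, add a source joined to the first group of open legs, a sink joined to the second group, and an edge from the source to the sink. This graph stays connected when any one point is deleted. By the $st$-numbering theorem \cite{LEC}, its points can be ordered, with the source first and the sink last, so that every other point has both an earlier and a later neighbour. View each vertex as an operator from the legs leading to earlier points to the legs leading to later points. The flattening is the product of these operators, each tensored with an identity, and each has norm at most $1$.

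The number of open legs is even. If it is positive, flatten one leg against the rest to get a matrix with $P$ rows and norm at most $1$. If it is zero, the graph has even degrees and hence no bridge. Cutting an edge then writes the diagram as the trace of a $P\times P$ matrix of norm at most $1$.
\end{proof}

\begin{defn}
Give $\ka_{2j}$ order $j-1$ and the identity matrix order $0$. Take a connected diagram of these tensors with total order $i$, and insert $G$ into all but $r$ of its open legs. A {\bf\emph{connected field}} of order $i$ with $r$ free legs is a combination, with bounded coefficients, of boundedly many such expressions of bounded size.
\end{defn}

A connected diagram of $q$ tensors with total order $i$ has $2i+2q$ legs and at least $q-1$ contractions. So a connected field is a polynomial in $G$ of degree at most $2i+2-r$. Connected fields are closed under $\nabla$, under $\delta$ applied to a free leg, under contracting a free leg of one field with a free leg of another, and under substituting connected vector fields for $G$. Orders add in these operations.

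\begin{lem}\label{lem:size}
Let $T$ be a connected field of order $i$. If $T$ has a free leg, then $\|T\|_p\lesssim\sqrt P\ep^i$. If $T$ is scalar, then $\|T-\E T\|_p\lesssim\sqrt P\ep^i$ and $|\E T|\lesssim P\ep^i$. If $T$ is a symmetric matrix and $i\ge1$, then $\|T\|_\op\le n^{-2c/3}$ with overwhelming probability.
\end{lem}

\begin{proof}
Expand $T$ in Hermite polynomials. By Wick's formula, the coefficient tensors are obtained by contracting some pairs of the legs that carry $G$, so they are combinations of connected diagrams. The first two claims now follow from (H1), multilinearity and Lemma \ref{lem:diagram}. For the last claim, each matrix power $T^q$ is a connected field of order $qi$. Thus $\E\|T\|_\op^{2q}\lesssim P\ep^{2q}$ for every $q$, and Markov's inequality applies.
\end{proof}

\subsection{The para-Gaussian map and its evolution}

Fix $J\ge2$. A \emph{connected series} is a finite sum $\sum_ih^iT_i$ in which $T_i$ is a connected field of order $i$. Below, $f$ is smooth with polynomially bounded derivatives, and $\sigma\in[1/\sqrt2,1]$.

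\begin{lem}\label{lem:ibp}
Let $F$ be a vector-valued connected series with constant term $\sigma G$, and let $T$ be a connected series with $r$ free legs. There are connected series $\omega,R_0,\dots,R_r$, not depending on $f$, such that
\[
\E[T\cdot\nabla^rf(F)]=\E[\omega f(F)]+\sum_{q=0}^r\E[R_q\cdot\nabla^qf(F)].
\]
The terms of $\omega$ have order less than $J$, and those of each $R_q$ have order at least $J$.
\end{lem}

\begin{proof}
Write the Jacobian as $\nabla F=\sigma(I+B)$, and put $M=\sigma^{-1}\sum_{a<J}(-B)^a$. Acting on one free leg, we have $T=(\nabla F)MT+(-B)^JT$. The second term has order at least $J$. By the chain rule and integration by parts, the first term contributes $\E[\delta(MT)\cdot\nabla^{r-1}f(F)]$. Repeat this $r$ times, and move the scalar terms of order at least $J$ into $R_0$.
\end{proof}

\begin{lem}\label{lem:map}
Let $a=(a_2,\dots,a_J)\in[0,1]^{J-1}$. There are scalar connected fields $W_i$ of order $i$, with coefficients smooth in $(\sigma,a)$, such that $F_{\sigma,a}=\sigma G+\sum_{i=1}^{J-1}h^i\nabla W_i$ satisfies
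\begin{equation}\label{eq:formal-law}
\E f(F_{\sigma,a})=\E\Big[\exp\Big(\sum_{j=2}^Ja_jh^{j-1}\cK_j\Big)f\Big](\sigma G)\quad\mod h^J
\end{equation}
for every polynomial $f$.
\end{lem}

\begin{proof}
The right side, as a linear functional $\mu(f)$, solves
\[
h\partial_h\,\mu(f)-\sum_j(j-1)a_jh^{j-1}\mu(\cK_jf)=0 .
\]
This equation determines $\mu$ order by order from its constant term. Substitute $\mu(f)=\E f(F_{\sigma,a})$. By Lemma \ref{lem:ibp}, the left side of the equation becomes $\E[\omega f(F_{\sigma,a})]$ modulo $h^J$, where $\omega=\sum_{i=1}^{J-1}h^i\omega_i$ and
\[
\omega_i=(i/\sigma)\,NW_i+\omega_i' .
\]
Here $\omega_i'$ is a connected field of order $i$ that involves only $W_1,\dots,W_{i-1}$. Taking $f=1$ shows that $\E\omega_i'=0$. On centred polynomials of degree at most $2i+2$, the inverse of $N$ is a fixed polynomial in $N$. So $W_i=-(\sigma/i)N^{-1}\omega_i'$ is a connected field, and this choice makes $\omega_i=0$.
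\end{proof}

When $\sigma=h=1$ and all $a_j=1$, this map is the $F^{(J)}$ of Definition \ref{def:resum}.

\begin{lem}\label{lem:evolution}
Let $(\sigma,a)$ follow a fixed smooth path, and let $F_t$ be the corresponding map at $h=1$. Put $\mathcal L_t=\sigma\dot\sigma\,I\cdot\nabla^2+\sum_j\dot a_j\cK_j$, and let $r\ge2$ bound the order of this differential operator. Then
\[
\Big|\frac d{dt}\E f(F_t)-\E(\mathcal L_tf)(F_t)\Big|\lesssim P\ep^J\max_{q\le r}\,\sup|\nabla^qf| .
\]
\end{lem}

\begin{proof}
Restore the powers of $h$ in $F_t$ and $\mathcal L_t$. By Lemma \ref{lem:ibp}, the difference equals $\E[\omega f(F_t)]+\sum_{q\le r}\E[R_q\cdot\nabla^qf(F_t)]$. For polynomial $f$, differentiating \eqref{eq:formal-law} in $t$ shows that the difference vanishes modulo $h^J$. The lowest non-zero coefficient of $\omega$ would thus be orthogonal to every polynomial, so $\omega=0$. Now set $h=1$ and bound the $R_q$ by Lemma \ref{lem:size}.
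\end{proof}

\subsection{Stability in total variation}

Let $G'$ be an independent copy of $G$. All derivatives below are with respect to $G$.

\begin{lem}\label{lem:stability}
Let $V_0,V_1$ be $\R^P$-valued polynomials of bounded degree in $(G,G')$. Suppose that $\|V_i\|_2\lesssim n$, and that $\|\nabla V_i\|_\op\le n^{-c/2}$ with overwhelming probability. Put $U=V_1-V_0$, $V_t=V_0+tU$ and $B_t=\nabla V_t$. Then, up to a negligible term,
\[
d_{TV}(G+V_0,\,G+V_1)\lesssim\|U\|_2+\sup_{0\le t\le1}\big\|1_{\|B_t\|_\op\le1/2}\,\nabla^2V_t\big[(I+B_t)^{-1}U\big]\big\|_2,
\]
where the bracket denotes contraction with one of the two derivative legs.
\end{lem}

\begin{proof}
Fix an integer $q>2/c$ and a smooth cutoff $\chi_0$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. Put $\chi=\chi_0\big(\sum_{i=0,1}\tr(4B_iB_i^T)^q\big)$. Then $\chi=1$ and $\nabla\chi=0$ with overwhelming probability, and $\|B_t\|_\op\le\frac12$ on the support of $\chi$. For smooth compactly supported $f$ with $|f|\le1$,
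\[
\frac d{dt}\E[\chi f(G+V_t)]=\E[f(G+V_t)\,\delta u_t],\qquad u_t=\chi\,(I+B_t)^{-1}U .
\]
This is at most $\|u_t\|_2+\|\nabla u_t\|_2$ in absolute value. Differentiating the inverse matrix gives the second term of the bound. The term containing $\nabla\chi$ is negligible, since its moments are polynomially bounded in $n$. The remaining terms are $\lesssim\|U\|_2+\|\nabla U\|_2\lesssim\|U\|_2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}

Fix $D\ge2k$, put $\eta=n^{-D-2}$, and take $J>k$ large. Let $f$ be measurable with $|f|\le1$. The derivatives of a Gaussian convolution of $f$ are Hermite coefficients of a bounded function. Bessel's inequality therefore gives the dimension-free bound
\begin{equation}\label{eq:smoothing}
\big|\nabla^q\big(f*\mathcal N(0,V)\big)\big|\le\sqrt{q!}\,\|V^{-1}\|_\op^{q/2}.
\end{equation}

\emph{Step 1: handing over the cumulants.} For $0\le t\le 1$ let
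\[
f_t(y)=\E\big[1_{\Delta\in\cU}\,\big(f*\mathcal N(0,\tfrac12I+t\Delta)\big)(y)\big].
\]
Differentiating the convolution in $\Delta$ is the same as applying $\frac t2\nabla_y^2$ to it. By \eqref{eq:smoothing}, for $t>0$ we may apply (H3) to $t^{-1}$ times the convolution. Together with \eqref{eq:total}, this gives
\[
\partial_tf_t=\sum_{j=2}^Jjt^{j-1}\cK_jf_t+O(n^{-D}),
\]
uniformly in $y$ and $t$. Let $F_t$ be the map with $\sigma^2=\frac12$ and $a_j=1-t^j$. Its operator is $\mathcal L_t=-\sum_jjt^{j-1}\cK_j$, which cancels the sum above. By Lemma \ref{lem:evolution},
\[
\frac d{dt}\E f_t(F_t)=O(n^{-D}+P\ep^J).
\]
At $t=1$ we have $F_1=G/\sqrt2$, so $\E f_1(F_1)=\E f(Y)$ up to a negligible error. Write $F_\sigma$ for the map with all $a_j=1$. Integrating in $t$ gives
\[
\E f(Y)=\E f\big(F_{1/\sqrt2}+G'/\sqrt2\big)+O(n^{-D}).
\]

\emph{Step 2: absorbing the remaining Gaussian.} Increase $\sigma^2$ from $\frac12$ to $1-\eta^2$ in the expression $\E\big(f*\mathcal N(0,(1-\sigma^2)I)\big)(F_\sigma)$. The two Laplacian terms in the derivative cancel. By Lemma \ref{lem:evolution} with $r=2$, the total change is $O(P\ep^J\eta^{-2})$, which is $O(n^{-D})$ for large $J$.

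For the final value of $\sigma$ we have $\|F_\sigma+\eta G'-F^{(J)}(G)\|_2\lesssim\eta\sqrt P$. Lemma \ref{lem:stability}, with the bound $\|\nabla^2V_t\|_4\lesssim\sqrt P$, shows that $F_\sigma+\eta G'$ and $F^{(J)}(G)$ are within $O(\eta P)$ in total variation. We conclude that for every $D$ and all large $J$,
\begin{equation}\label{eq:high-order}
d_{TV}\big(Y,F^{(J)}(G)\big)=O(n^{-D}).
\end{equation}

\emph{Step 3: truncation.} Apply Lemma \ref{lem:stability} to $F^{(k)}(G)$ and $F^{(J)}(G)$. Now $U$ is a sum of connected fields of order at least $k$, so $\|U\|_2\lesssim\sqrt P\ep^k$. Write
\[
(I+B_t)^{-1}U=\sum_{a<J}(-B_t)^aU+(I+B_t)^{-1}(-B_t)^JU .
\]
After contraction with $\nabla^2V_t$, the sum consists of connected fields of order at least $k$ with two free legs. The last term contributes at most $2\|\nabla^2V_t\|_4\|B_t^JU\|_4\lesssim P\ep^J$. With \eqref{eq:high-order}, this proves the total variation bound.

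\emph{Step 4: the density.} Write $F=F^{(J)}$. The change of variables formula holds for formal series, as one sees by letting $h\to0$ with $P$ fixed. With the powers of $h$ restored, it reads
\begin{equation}\label{eq:cov}
\tfrac12|F(G)|^2+\sum_{i\ge1}h^i\cA_i(F(G))=\tfrac12|G|^2+\tr\log\nabla F(G)\quad\mod h^J .
\end{equation}
Solving order by order shows that $\cA_i$ is a connected field of order $i$. In particular $\deg\cA_i\le2i+2$. In the same way, the formal inverse of $F$ has connected coefficients.

We claim that, at $h=1$, the map $F$ is injective on a set of overwhelming Gaussian probability. Let $n^C$ bound $|\nabla^2F|$ on the ball of radius $n$, and let $H$ be the formal inverse of $F$ truncated at a sufficiently high order. By Lemma \ref{lem:size}, the set
\[
\Gamma=\big\{g:\ |g|\le n,\ \ \|\nabla F(g)-I\|_\op\le n^{-c/2},\ \ |H(F(g))-g|\le n^{-C-1}\big\}
\]
has overwhelming probability. Suppose that $g,g'\in\Gamma$ and $F(g)=F(g')$. Then $|g-g'|\le2n^{-C-1}$, so $\|\nabla F-I\|_\op\le\frac12$ on the segment between them. This forces $g=g'$.

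The image under $F$ of the Gaussian measure restricted to $\Gamma$ therefore has a density $q$ with $q(F(g))=\gamma(g)/\det\nabla F(g)$ for $g\in\Gamma$. By \eqref{eq:high-order}, $\int|p-q|=O(n^{-D})$. So, with probability tending to one,
\[
-\log p(F(G))=\tfrac P2\log2\pi+\tfrac12|G|^2+\tr\log\nabla F(G)+O(n^{-D/2}).
\]
On $\Gamma$, we may replace the matrix logarithm by a Taylor polynomial of bounded degree, with error $O(n^{-D})$. Now subtract $\cA^{(k)}(F(G))$. By \eqref{eq:cov}, what remains, apart from these errors, is a constant plus a sum of scalar connected fields of order at least $k$. By Lemma \ref{lem:size}, its standard deviation is $O(\sqrt P\ep^k)$. This proves the second claim with $F(G)$ in place of $Y$, and \eqref{eq:high-order} transfers it to $Y$. \qed

\section{Proof of the Result for Deep Networks, Theorem \ref{thm:deep}}\label{sec:deep-proof}

We check (H2), (H3) and (H1), in this order, for $I+\Delta=(\bar\Si^\ell)^{-1/2}\Si^\ell(\bar\Si^\ell)^{-1/2}$. Assumption \ref{ass}(b) is used only for (H1).

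\subsection{Concentration of the covariance}

Put $\eta_m=cm/(10\ell)$ and $\cU_0=\{K^0\}$. For $1\le m\le\ell$, let $\cU_m$ be the convex set of symmetric matrices $\Si$ with
\[
\big\|(K^m)^{-1/2}(\Si-K^m)(K^m)^{-1/2}\big\|_\op<n^{-c/2+\eta_m},\qquad\max_{\alpha,\alpha'}|(\Si-K^m)(\alpha,\alpha')|<n^{-1/2+\eta_m}.
\]
Given $\Si$, let $z_1,\dots,z_n$ be independent $\mathcal N(0,\Si)$ vectors. Put $X_i=\vp(z_i)\vp(z_i)^T$ and $\Si'=\frac1n\sum_iX_i$. This is one step of the Markov chain $(\Si^m)$.

\begin{lem}\label{lem:concentration}
Uniformly in $\Si\in\cU_{m-1}$, with overwhelming probability the whole segment from $\Si'-X_1/n$ to $\Si'$ lies in $\cU_m$.
\end{lem}

\begin{proof}
We first compare $\Phi(\Si)$ with $K^m$. They are equal if $m=1$, so let $m\ge2$ and put $\theta=n^{-c/2+\eta_{m-1}}$. Let $R$ be the correlation matrix of $\Si$. Rescaling each $z_\alpha$ to unit variance changes both $v\cdot z$ and $v\cdot\vp(z)$ by an amount with $L^2$ norm
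\[
\lesssim n^{-1/2+\eta_{m-1}}\sum_\alpha|v_\alpha|\le\theta|v| .
\]
By Assumption \ref{ass}(a), $R$ therefore agrees with $K^{m-1}$, as a quadratic form, up to a relative error $\prec\theta$.

Next, $\Phi(R)=\sum_ja_jR^{\circ j}$ with $a_j\ge0$ and $\sum_ja_j=1$, and the same formula holds for $\Phi(K^{m-1})$. For $j\le\beta\log^2n$, Schur's product theorem shows that $R^{\circ j}$ agrees with $(K^{m-1})^{\circ j}$ up to a relative error $\prec\theta$. For larger $j$, both matrices equal $I$ up to a negligible error, because the off-diagonal entries of $R$ and $K^{m-1}$ have modulus at most $1-1/(2\beta)$. Hence $\Phi(R)$, and by the rescaling estimate also $\Phi(\Si)$, agrees with $K^m$ up to a relative error $\prec\theta$. Since $\vp$ is Lipschitz, the entries of $\Phi(\Si)-K^m$ are $O(n^{-1/2+\eta_{m-1}})$.

With overwhelming probability, all entries of all $\vp(z_i)$ are $O(\log n)$, and then $|(K^m)^{-1/2}\vp(z_i)|^2\prec P$. After this truncation, the matrix Bernstein inequality \cite{Tropp} bounds the relative error between $\Si'$ and $\Phi(\Si)$ by $\prec\sqrt{P/n}$. Hoeffding's inequality bounds the entrywise error by $\prec n^{-1/2}$. Removing $X_1/n$ changes these errors by $\prec P/n$ and $\prec1/n$. Since $\eta_m>\eta_{m-1}$, the lemma follows.
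\end{proof}

Thus $\Si^m\in\cU_m$ for all $m\le\ell$ with overwhelming probability. The entries of $\Si^\ell$ have bounded moments of all orders, uniformly in the width. Hence $\bar\Si^\ell=(1+o(1))K^\ell$ as quadratic forms, and (H2) holds.

\subsection{Integration by parts through the layers}

\begin{lem}\label{lem:CE}
Let $X$ be a random vector in a finite-dimensional normed space, let $s$ be a real random variable, and let $g$ be smooth. Then
\[
\E[s\,g(X)]=\sum_{j=0}^{J-1}\frac1{j!}\,\ka(s,\underbrace{X,\dots,X}_j)\cdot\E\nabla^jg(X)+O\Big(\|s\|_2\,\big(\E\|X\|^{2J}\big)^{1/2}\sup\|\nabla^Jg\|\Big).
\]
Here $\|\nabla^Jg\|$ is the norm as a multilinear form, and the constant depends only on $J$.
\end{lem}

\begin{proof}
For polynomials of degree less than $J$ the formula is exact, by the relation between moments and cumulants. So we may subtract from $g$ its Taylor polynomial at $0$. The $j$-th derivative of the remainder has norm at most $\|X\|^{J-j}\sup\|\nabla^Jg\|$. Expand the cumulants in moments and apply H\"older's inequality.
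\end{proof}

We will apply the lemma to one summand $X=X_1/n$, conditionally on the others, and to functions that are smooth on a convex set and zero outside it. Their derivatives are also set to zero outside. The Taylor estimate then holds with overwhelming probability, by Lemma \ref{lem:concentration}. All terms have moments polynomially bounded in $n$, so the exceptional event contributes a negligible error.

Use the entries $\Si_e$ as coordinates, where $e$ runs over unordered pairs of inputs. For $\vec e=(e_1,\dots,e_j)$ write $\partial_{\vec e}$ for the corresponding partial derivative, and put $|\nabla^jg|_1=\sum_{\vec e}|\partial_{\vec e}\,g|$. Call $g$ a \emph{test function for layer $m$} if it vanishes outside $\cU_m$ and
\[
\sup_{\cU_m}|\nabla^jg|_1\prec P^j\qquad\text{for each }j\ge0 .
\]
Such a function may vary on the scale $1/P$, which can be much finer than the fluctuations of $\Si^m$.

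\begin{prop}\label{prop:stein}
For each $1\le m\le\ell$ and each $D$, there are an integer $J$ and coefficients $b_j(e,\vec e)$ such that every test function $g$ for layer $m$ satisfies
\begin{equation}\label{eq:stein}
\E[\Si^m_e\,g(\Si^m)]=\sum_{j<J}n^{-j}\sum_{|\vec e|=j}b_j(e,\vec e)\,\E\,\partial_{\vec e}\,g(\Si^m)+O(n^{-D}).
\end{equation}
Each $b_j(e,\vec e)$ is a polynomial in $1/n$ of bounded degree. For given inputs, its coefficients do not depend on $n$, and they are $O(\beta^C)$. The constant term of $b_0(e)$ is $K^m_e$. The integers $J$ and $C$ and the degrees depend only on $m$, $D$ and $c$.
\end{prop}

\begin{proof}
For $\Si\in\cU_{m-1}$ let $Tg(\Si)=\E g(\Si')$, and let $Tg=0$ elsewhere. We use Lemma \ref{lem:CE} with the entrywise maximum norm. Each further term of that expansion gains a factor $P/n\le n^{-c}$. So the error can be made smaller than any given power of $n$ by taking enough terms, and we write $\approx$ for identities that hold in this sense.

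\emph{One layer.} By exchangeability and Lemma \ref{lem:CE} with $s=(X_1)_e$,
\begin{equation}\label{eq:mult}
T(\Si_e\,g)\approx\sum_{j\ge0}\frac{n^{-j}}{j!}\sum_{|\vec e|=j}\ka\big((X_1)_e,(X_1)_{e_1},\dots,(X_1)_{e_j}\big)\,T\partial_{\vec e}\,g .
\end{equation}
This proves the proposition for $m=1$. From now on let $m\ge2$.

A joint moment of boundedly many entries of $X_1$ depends on $\Si$ only through a principal submatrix of bounded size. This submatrix is at least $I/(2\beta)$. Differentiating its Gaussian density shows that each derivative of the moment has $|\cdot|_1$ norm $O(\beta^C)$ on $\cU_{m-1}$.

We also need the derivatives of $Tg$. Let $\gamma_\Si$ be the $\mathcal N(0,\Si)$ density, and put $s_B=\partial_B\gamma_\Si/\gamma_\Si$ for a list $B$ of coordinates. For $|\vec f|=q\ge1$, the product rule gives
\[
\partial_{\vec f}\,Tg=\sum_{\{B_1,\dots,B_r\}}n(n-1)\cdots(n-r+1)\,\E\big[s_{B_1}(z_1)\cdots s_{B_r}(z_r)\,g(\Si')\big],
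\]
where the sum is over partitions of the list $\vec f$. Apply Lemma \ref{lem:CE} to $z_1,\dots,z_r$ in turn. When a cumulant containing $s_B$ is expanded in moments, the factor that contains $s_B$ is $\partial_B$ of a moment of $X_1$. In particular $\E s_B=0$, so each block puts at least one derivative on $g$. We obtain
\begin{equation}\label{eq:deriv}
n^{-q}\,\partial_{\vec f}\,Tg\approx\sum_{r=1}^q\ \sum_{j\ge r}n^{-j-(q-r)}\sum_{|\vec e|=j}c_r(\Si;\vec f,\vec e)\,T\partial_{\vec e}\,g .
\end{equation}
Here $c_r$ is a polynomial in $1/n$, in moments of $X_1$ and in derivatives of these moments. For each $\vec e$, it vanishes for all but boundedly many $\vec f$. Summing over $\vec f$ gives $|\nabla^qTg|_1\prec P^q$, so $Tg$ is a test function for layer $m-1$.

\emph{Induction on $m$.} Put $\xi=\Si^{m-1}-K^{m-1}$. A \emph{term of type $(i,j,r)$} is an expression
\[
n^{-i-j}\sum_{|\vec e|=j}\E\big[\pi_{\vec e}(\xi)\,(T\partial_{\vec e}\,g)(\Si^{m-1})\big],
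\]
where each $\pi_{\vec e}$ is a homogeneous polynomial of degree $r$ whose coefficients do not depend on $n$ or $g$ and have absolute sum $O(\beta^C)$. The \emph{weight} of the term is $w=i+j+r/3$. The entries of $\xi$ are at most $n^{-1/3}$ on $\cU_{m-1}$, so the term is $\prec n^{-cw}$ in absolute value.

Taylor expanding the cumulants in \eqref{eq:mult} at $K^{m-1}$ writes the left side of \eqref{eq:stein} as a finite sum of such terms, up to an arbitrarily small power of $n$. By Lemma \ref{lem:concentration}, a term with $r=0$ has the form required in \eqref{eq:stein}, up to a negligible error.

We claim that a term with $r\ge1$ is $\approx$ a finite sum of terms whose weights are larger by at least $1/3$. Write each monomial of $\pi_{\vec e}$ as $\xi_f\,\pi'(\xi)$. Apply \eqref{eq:stein} for layer $m-1$ to the test function $P^{-j}\pi'\,T\partial_{\vec e}\,g$, with an exponent large enough to absorb the factor $P^j$ and the sum over $\vec e$. This removes $\xi_f$, which lowers the weight by $1/3$. In its place we get one of the following.
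\begin{itemize}
\item The factor $b_0(f)-K^{m-1}_f$. It is divisible by $1/n$, so it raises the weight by at least $1$.
\item A sum of derivatives of order $q\ge1$, with coefficients $n^{-q}b_q$. Each derivative that falls on $\pi'$ raises the weight by $1-\frac13$. If $q'$ derivatives fall on $T\partial_{\vec e}\,g$, we use \eqref{eq:deriv} and Taylor expand its coefficients. This raises the weight by at least $q'$.
\end{itemize}
In the second case, only boundedly many derivatives contribute for each monomial and each resulting derivative of $g$. So the bound on the coefficients is preserved, and the claim follows.

After boundedly many rounds, each remaining term has $r=0$ or has weight above $(D+1)/c$. We discard the latter. The only term of weight $0$ has coefficient $\Phi(K^{m-1})_e=K^m_e$.
\end{proof}

\begin{cor}\label{cor:cumulants}
Symmetrize $b_j$ in $\vec e$, and put $b_j=0$ for $j\ge J$. Then for each $j$,
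\begin{equation}\label{eq:cum-expansion}
\ka\big(\Si^\ell_e,\Si^\ell_{e_1},\dots,\Si^\ell_{e_j}\big)=j!\,n^{-j}\,b_j(e,\vec e)+O(n^{-D}).
\end{equation}
Moreover, (H3) holds.
\end{cor}

\begin{proof}
Monomials restricted to $\cU_\ell$ are test functions, and they have boundedly many non-zero derivatives. The restriction changes expectations negligibly. For monomials, \eqref{eq:stein} holds exactly if $n^{-j}b_j$ is replaced by the cumulant divided by $j!$. Comparing the two formulas for monomials of degree $0,1,2,\dots$ in turn gives \eqref{eq:cum-expansion}.

Now fix $D$, and let $J_1>(D+1)/c$. Use \eqref{eq:stein} and \eqref{eq:cum-expansion} with the exponent $D+J_1+1$. The terms of \eqref{eq:stein} with $j\ge J_1$ are $\prec(P/n)^{J_1}$ and can be dropped. In the other terms we can substitute the cumulants. The total error is $O(n^{-D})$.

Finally, let $g$ be as in (H3), and view it as a function of $\Si^\ell$. Since $\bar\Si^\ell\ge I/(2\beta)$, Cauchy--Schwarz gives $|\nabla^jg|_1\lesssim(\beta P)^j$ for $j\ge1$. So each $P^{-1}\partial_eg$, restricted to $\cU_\ell$, is a test function. Apply the formula just obtained to it and sum over $e$. This gives (H3) with error $O(P^3n^{-D})$, and $D$ was arbitrary.
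\end{proof}

\subsection{Extrapolation from narrow networks}\label{sec:extrapolate}

\begin{prop}\label{prop:H1}
For every $\zeta\in(0,1)$, (H1) holds with $\ep=n^{3\zeta}P/n$.
\end{prop}

\begin{proof}
Fix $j\ge2$ and put $n_0=\lceil n^\zeta\rceil$. Let $U^{(\nu)}\in\R^A$ be an output neuron of the network of width $\nu$ and depth $\ell$, and let $\mathsf k(\nu)$ be its cumulant tensor of order $2j$.

An entry of $\mathsf k(\nu)$ involves at most $2j$ inputs, and it is a sum over pairings of $j$-th cumulants of the covariance \cite[Theorem 2.1]{NO26}. Assumption \ref{ass}(a) passes to subsets of the inputs, and $\beta=n_0^{o(1)}$. We may therefore apply \eqref{eq:cum-expansion} to these inputs alone, at any width $\nu\ge n_0$. For each $D$ we get a tensor-valued polynomial $\pi$, of degree less than some bounded $q$, such that
\[
\mathsf k(\nu)=\nu^{1-j}\pi(1/\nu)+O(\nu^{-D})\qquad(\nu\ge n_0),
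\]
uniformly over the entries. Lagrange interpolation at the points $1/(rn_0)$, $1\le r\le q$, gives $\pi(1/n)=\sum_r\lambda_r\,\pi(1/(rn_0))$. The weights $\lambda_r$ are bounded because $n_0/n\in[0,1]$. Hence, entrywise,
\begin{equation}\label{eq:richardson}
\mathsf k(n)=\sum_{r=1}^q\lambda_r\Big(\frac{rn_0}n\Big)^{j-1}\mathsf k(rn_0)+O(n_0^{-D}).
\end{equation}

It remains to bound the cumulants of the narrow networks, and here no cancellation is needed. The covariance of $U^{(\nu)}_\alpha$ and $U^{(\nu)}_{\alpha'}$ is a continuous function of $x_\alpha\cdot x_{\alpha'}$. This function does not depend on the input dimension, so it is positive definite on spheres of every dimension. By Schoenberg's theorem \cite{Sch}, the covariance matrix equals $\sum_ig_i(K^0)^{\circ i}$ with $g_i\ge0$, and $\sum_ig_i=\E(U_\alpha^{(\nu)})^2=O(1)$. If $\vp$ is odd, only odd $i$ occur. By Assumption \ref{ass}(b), this matrix is $\lesssim\beta K^\ell\lesssim\beta\bar\Si^\ell$. For $\ell=1$ it equals $\bar\Si^1$, and no assumption is needed.

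Thus $\widetilde U=(\bar\Si^\ell)^{-1/2}U^{(\nu)}$ satisfies $\E\widetilde U\widetilde U^T\lesssim\beta I$. The entries of $U^{(\nu)}$ have bounded moments, so $|\widetilde U|^2\le Pn_0$ with overwhelming probability. Truncating at this level changes the moment tensors negligibly. By the moment formula for cumulants, the $2j$-th cumulant of $\widetilde U$ is a bounded combination of tensors $\E[\widetilde U_1\otimes\dots\otimes\widetilde U_{2j}]$, where the $\widetilde U_a$ are equal or independent copies of $\widetilde U$. By \eqref{eq:moment-vertex}, its norm $\vn\cdot$ is $\lesssim\beta(Pn_0)^{j-1}$.

Apply $(\bar\Si^\ell)^{-1/2}$ to each leg of \eqref{eq:richardson}. The error term then has norm at most $n^{C_j}n_0^{-D}$, where $C_j$ does not depend on $D$. Taking $D$ large gives
\[
\vn{\ka_{2j}}\lesssim\beta\,(Pn_0^2/n)^{j-1}\lesssim\ep^{j-1}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:deep}}

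Choose $\zeta>0$ with $3\zeta\le\min\{c/2,\eta/k\}$. By Lemma \ref{lem:concentration}, Corollary \ref{cor:cumulants} and Proposition \ref{prop:H1}, Theorem \ref{thm:general} applies with $\ep=n^{3\zeta}P/n\le n^{-c/2}$. Since $\sqrt P\ep^k\le n^\eta\tau_k$, both claims follow. \qed

\section{Proof of the Phase Transitions, Theorem \ref{thm:sharp}}\label{sec:sharp-proof}

Let $\psi(w)=(K^1)^{-1/2}\big(\vp(w\cdot x_\alpha)\big)_{\alpha\in A}$. Then $Y=n^{-1/2}\sum_ig_i\psi(w_i)$, where the $g_i\in\R$ and $w_i\in\R^{d+1}$ are independent standard Gaussians. The leading part of $\cA_k$ is a sum of tree diagrams with different signs. The main task is to show that these do not cancel.

\subsection{The span of the features}

In this subsection and the next, integrals and $L^2$ norms refer to the uniform probability measure on $S^d$. Put $s=(d+3)/2$ and $\mathcal Rg(x)=\int\vp(\theta\cdot x)g(\theta)\,d\theta$. We use two published facts.
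\begin{itemize}
\item The operator $\mathcal R$ multiplies spherical harmonics of degree $q$ by a number of modulus $\asymp(1+q)^{-s}$ if $q$ is even or $q=1$, and by $0$ otherwise \cite[Appendix D]{Bach}.
\item If $u\in H^s(S^d)$ vanishes on a set with covering radius $O(\rho)$, and $\rho$ is small, then $\|u\|_{L^2}\lesssim\rho^s\|u\|_{H^s}$ (\cite{NWW}, applied in local charts).
\end{itemize}
Let $\cH\subset L^2(S^d)$ be the span of the functions $\theta\mapsto\vp(\theta\cdot x_\alpha)$, and let $\Pi$ be the orthogonal projection onto $\cH$. We identify $\R^P$ with $\cH$ through the isometry $v\mapsto\sqrt{d+1}\,v\cdot\psi(\cdot)$. Put
\[
\|f\|_*=\|f\|_{L^\infty}+\sqrt P\,\|f\|_{L^2}.
\]

\begin{lem}\label{lem:sphere}
We have $K^1\gtrsim\rho^3I$, $\sup_{\theta\in S^d}|\psi(\theta)|^2\lesssim P$, and $\|\Pi f\|_*\lesssim\|f\|_*$ for all bounded $f$. If $f$ is an even spherical polynomial of degree at most $R$, where $R\ge1$, then
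\begin{equation}\label{eq:reproduce}
\|\Pi f-f\|_*\lesssim(R\rho)^s\sqrt P\,\|f\|_{L^2}.
\end{equation}
\end{lem}

\begin{proof}
Any $v\in\R^A$ is interpolated by an even function made of disjoint bumps of radius $\asymp\rho$ at the points $\pm x_\alpha$. The squared $H^s$ norm of this function is $\lesssim\rho^{d-2s}|v|^2=\rho^{-3}|v|^2$. So $v$ is the restriction of some $\mathcal Rg$ with $\|g\|^2_{L^2}\lesssim\rho^{-3}|v|^2$, which is the bound on $K^1$.

Fix $\theta$ and write $\vp_\theta(x)=\vp(\theta\cdot x)=(\theta\cdot x+|\theta\cdot x|)/\sqrt2$. Smooth the absolute value at scale $\rho$. Then restore the original values at the inputs using even bumps of height $O(\rho)$. The resulting function $u_\theta$ is the sum of an even function and a linear one. It agrees with $\vp_\theta$ at the inputs and outside a band of width $O(\rho)$. Inside the band, it differs from $\vp_\theta$ by $O(\rho)$, and its derivatives of order $q\ge1$ are $O(\rho^{1-q})$. Interpolating between integer orders $q\ge2$ gives
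\[
\|u_\theta\|_{H^s}\lesssim\rho^{3/2-s}=\sqrt P,\qquad\|u_\theta-\vp_\theta\|_{L^2}\lesssim\rho^{3/2}=\rho^s\sqrt P .
\]
Write $u_\theta=\mathcal Rg_\theta$ with $\|g_\theta\|_{L^2}\lesssim\sqrt P$, and put $k_\theta=\Pi g_\theta$. Then $\langle k_\theta,f\rangle=f(\theta)$ for all $f\in\cH$, since this holds for the functions that span $\cH$. This gives $|\psi(\theta)|^2\lesssim P$ and $\|\Pi f\|_{L^\infty}\lesssim\sqrt P\|f\|_{L^2}$. Also, $\mathcal Rk_\theta-u_\theta$ vanishes at the inputs and has $H^s$ norm $\lesssim\sqrt P$. Hence
\[
\|\mathcal Rk_\theta-\vp_\theta\|_{L^2}\lesssim\rho^s\sqrt P .
\]

For \eqref{eq:reproduce}, write $f=\mathcal Rg$ with $\|g\|_{L^2}\lesssim R^s\|f\|_{L^2}$. Then $\Pi f(\theta)-f(\theta)=\langle g,\mathcal Rk_\theta-\vp_\theta\rangle$, which gives the uniform bound. If $u\perp\cH$, then $\mathcal Ru$ vanishes at the inputs. So $|\langle f,u\rangle|=|\langle g,\mathcal Ru\rangle|\lesssim(R\rho)^s\|f\|_{L^2}\|u\|_{L^2}$, which gives the $L^2$ bound.
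\end{proof}

\subsection{The leading part of the action}

Let $\Lambda(v)=\log\E e^{g\,v\cdot\psi(w)}$, which is analytic near $0$. Let $T_k$ be the homogeneous part of degree $2k+2$ in the Taylor series of its Legendre transform $\Lambda^*$.

\begin{lem}\label{lem:legendre}
The part of $\cA_k$ of degree $2k+2$ is $n^{-k}T_k$.
\end{lem}

\begin{proof}
Put $\cA=\frac12|y|^2+\sum_ih^i\cA_i$. By \eqref{eq:edgeworth},
\[
-h\partial_h\cA=\sum_{j\ge2}(j-1)h^{j-1}e^{\cA}\cK_je^{-\cA}.
\]
At order $h^i$ keep only the terms of degree $2i+2$, and write $\widehat\cA$ for this part of $\cA$. Since $\deg\cA_i\le2i+2$, all products that contain a second or higher derivative of $\cA$ drop out. With $\Lambda_j(v)=\ka_{2j}\cdot v^{\otimes2j}/(2j)!$, we get
\[
-h\partial_h\widehat\cA=\sum_{j\ge2}(j-1)h^{j-1}\Lambda_j(\nabla\widehat\cA).
\]
This equation determines $\widehat\cA$ recursively. By the envelope theorem, the Legendre transform of $\frac12|v|^2+\sum_{j\ge2}h^{j-1}\Lambda_j(v)$ solves it. As $Y$ is a normalized sum of independent vectors, the latter function is $(n/h)\Lambda(v\sqrt{h/n})$. Its transform is $(n/h)\Lambda^*(y\sqrt{h/n})$.
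\end{proof}

\begin{prop}\label{prop:nocancel}
For each $k\ge1$ and all large $P$, we have $|\nabla^{2k+2}T_k|\gtrsim P^{k+1/2}$.
\end{prop}

\noindent\emph{Idea of the proof.} On slowly varying even functions, $\Pi$ is almost the identity. The Legendre transform then acts pointwise, and the question reduces to one about a power series in a single variable.

\begin{proof}
Integrating out $g$ and $|w|$ gives, for $v\in\cH$,
\[
\Lambda(v)=\log\int M(v(\theta))\,d\theta,\qquad M(t)=\Big(1-\frac{t^2}{d+1}\Big)^{-(d+1)/2}.
\]
We have $M'(t)=t\,(1-t^2/(d+1))^{-s}$. By Lagrange inversion, the inverse of $M'$ is $\sum_ic_it^{2i+1}$, where
\[
c_i=\frac{(-1)^i}{(2i+1)(d+1)^i}\binom{(2i+1)s}{i}.
\]
All the $c_i$ are non-zero, since $(2i+1)s>i$.

Fix a small constant $\eta>0$ and let $R=\lfloor\eta/\rho\rfloor$. Implicit constants below do not depend on $\eta$. The even spherical polynomials of degree at most $R$ form a space of dimension $L\asymp R^d$. Let $y=y_\theta$ be the reproducing kernel of this space at $\theta$, divided by $L$. Then
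\[
|y|\le y(\theta)=1,\qquad\|y\|_{L^2}^2=1/L,\qquad\langle y_\theta,y_{\theta'}\rangle=y_\theta(\theta')/L .
\]
By Bernstein's inequality, $y\ge\frac12$ within distance $1/(2R)$ of $\theta$. Hence $\int y^{2k+2}\asymp1/L$.

Write $\nabla\Lambda^*(t\,\Pi y)=v=\sum_it^{2i+1}v_i$, with $v_i\in\cH$. The equation $\nabla\Lambda(v)=t\,\Pi y$ reads
\begin{equation}\label{eq:fixed-point}
v=t\,\Pi y\int M(v)-\Pi\big(M'(v)-v\big).
\end{equation}
We claim that for each $i\le k$, as $P\to\infty$,
\begin{equation}\label{eq:local}
\|v_i-c_iy^{2i+1}\|_*\lesssim\eta^{3/2}+o(1).
\end{equation}
By \eqref{eq:reproduce}, $\|\Pi(y^{q})-y^{q}\|_*\lesssim\eta^s\sqrt{P/L}\lesssim\eta^{3/2}$ for $1\le q\le2k+1$. This gives the case $i=0$.

Suppose that the claim holds below $i$. Then $v_0,\dots,v_{i-1}$ are bounded and have $L^2$ norm $\lesssim L^{-1/2}$. Take the coefficient of $t^{2i+1}$ in \eqref{eq:fixed-point}. The first term is $O(1/L)$ times $\Pi y$, which is $o(1)$ in the norm $\|\cdot\|_*$. The second term is $\Pi$ applied to a polynomial in $v_0,\dots,v_{i-1}$. Since $\|ff'\|_*\le\|f\|_{L^\infty}\|f'\|_*$ and $\Pi$ is bounded for $\|\cdot\|_*$, we may replace each $v_{i'}$ by $c_{i'}y^{2i'+1}$ and then remove $\Pi$, with error $O(\eta^{3/2})+o(1)$. What remains is the recursion for the inverse of $M'$. This proves \eqref{eq:local}.

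By Euler's identity and \eqref{eq:local},
\[
(2k+2)\,T_k(\Pi y)=\langle y,v_k\rangle=c_k\int y^{2k+2}+O\Big(\frac{\eta^{3/2}+o(1)}{\sqrt{LP}}\Big).
\]
Since $L\lesssim P$, the first term dominates when $\eta$ is small, uniformly in $\theta$. Averaging over $\theta$ and using Cauchy--Schwarz, we find
\[
\frac1L\lesssim|\nabla^{2k+2}T_k|\,\Big(\iint\langle y_\theta,y_{\theta'}\rangle^{2k+2}\,d\theta\,d\theta'\Big)^{1/2}\lesssim|\nabla^{2k+2}T_k|\,L^{-k-3/2}.
\]
With $\eta$ now fixed, $L\asymp P$, and the result follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp} and Corollary \ref{cor:phase}}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
\emph{Part (i).} We check the hypotheses of Theorem \ref{thm:general} with $\ep=P/n$ and $I+\Delta=\frac1n\sum_i\psi(w_i)\psi(w_i)^T$.

The tensor $\ka_{2j}$ is $n^{1-j}$ times the cumulant of $g|w|\psi(\theta)$, where $\theta=w/|w|$. Expand this cumulant in moments and integrate out $g|w|$. Since $|\psi(\theta)|^2\lesssim P$ and $\E\psi(\theta)\psi(\theta)^T\le I$, the bound \eqref{eq:moment-vertex} gives (H1).

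Truncate at $|w_i|\le\log n$ and apply the matrix Bernstein inequality. With overwhelming probability $\|\Delta\|_\op=o(1)$, and this remains true when one summand is removed. This gives (H2).

For (H3), let $X=\psi(w_1)\psi(w_1)^T/n$. By exchangeability, $\E[\Delta\cdot\nabla g]=n\,\E[(X-\E X)\cdot\nabla g]$. Apply Lemma \ref{lem:CE} with the Euclidean norm, taking for $s$ each entry of $X-\E X$ in turn. All $L^p$ norms of $|X|$ are $O(P/n)$, so the total error is $O(nP^2(P/n)^J)$. This gives (H3).

\emph{Part (ii).} Take $J$ large, and put $F=F^{(J)}(G)$ and $U=\cA^{(J)}+a_n-B_n$, with $a_n$ the constant from part (i) at order $J$. By part (i), it suffices to show that $|U(F)|\to\infty$ in probability. Now $U(F)$ is a polynomial in $G$ of some bounded degree $q$. The Carbery--Wright inequality \cite{CaWr} states that
\[
\mathbb P\big(|U(F)|\le t\,\|U(F)\|_2\big)\le Cq\,t^{1/q}
\]
for an absolute constant $C$. It is therefore enough to prove that $\|U(F)\|_2\gtrsim\tau_k$.

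We claim that $\|(\nabla V)(F)\|_2\lesssim\|V(F)\|_2$ for every tensor-valued polynomial $V$ of bounded degree. On the event $E=\{\|\nabla F-I\|_\op\le\frac12\}$, the chain rule gives $|(\nabla V)(F)|\le2|\nabla(V(F))|$. Therefore
\[
\|(\nabla V)(F)\|_2\le2\|\nabla(V(F))\|_2+\mathbb P(E^c)^{1/4}\|(\nabla V)(F)\|_4\le C\|V(F)\|_2+o(1)\|(\nabla V)(F)\|_2,
\]
which proves the claim.

Apply the claim $2k+2$ times, starting from $V=U$. These derivatives annihilate $B_n$ and $\cA^{(k)}$. For $i>k$, the tensor $(\nabla^{2k+2}\cA_i)(F)$ is a sum of connected fields of order greater than $k$. By Lemma \ref{lem:size}, Lemma \ref{lem:legendre} and Proposition \ref{prop:nocancel},
\[
\|U(F)\|_2\gtrsim n^{-k}|\nabla^{2k+2}T_k|-O(\tau_{k+1})\gtrsim\tau_k .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:phase}]
Suppose that $\tau_k\to0$. Let $\Omega$ be the set where $|\log p+\cA^{(k)}+a_n|\le\sqrt{\tau_k}$. Then $\int_\Omega p\to1$, and on $\Omega$ the ratio of $p$ to $e^{-\cA^{(k)}-a_n}$ tends to $1$ uniformly. After normalization, $1_\Omega e^{-\cA^{(k)}}$ is the required density.

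Suppose that $\tau_k\to\infty$, and let $\nu$ have density $q=1_\Omega e^{-B}$ with $\deg B\le2k$. For every $t>0$,
\[
1-d_{TV}(Y,\nu)=\int\min\{p,q\}\le2e^{-t}+\mathbb P\big(|\log p(Y)+B(Y)|\le t\big).
\]
By Theorem \ref{thm:sharp}(ii), the last probability tends to $0$ for any choice of $B$. So $d_{TV}(Y,\nu)\to1$.

For the final statement, the case $k=1$ gives sets $E$ with $\mathbb P(Y\in E)\to1$ and $\int_E\gamma\to0$. The Gaussian $L^1$ and $L^2$ norms of a polynomial of bounded degree are comparable, so $\int_E|Q|\gamma=o(1)\int|Q|\gamma$. Since $\int|Q|\gamma\ge1$,
\[
2\,d_{TV}(Y,Q\gamma)\ge\mathbb P(Y\in E)-\mathbb P(Y\notin E)+\int|Q|\gamma-2\int_E|Q|\gamma\ge2-o(1).\qedhere
\]
\end{proof}

\end{document}
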